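# A sharp angle bound for uniform nonsingularity over irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how far from monotone a transformation with the **uniform nonsingularity** property of Chua and Yi can be. On a simple Euclidean Jordan algebra of rank $r$, we show that for every continuous **uniformly nonsingular** $f$, the angle between $x-y\neq0$ and $f(x)-f(y)$ is less than $\pi-\arcsin(1/\sqrt r)$. For each $r\ge2$ this bound is sharp, even for linear transformations. The proof rests on a theorem about pairs of elements: if their angle is at most $\arcsin(1/\sqrt r)$, then in some Jordan frame their corresponding Peirce components point in the same direction. For linear **uniformly nonsingular** transformations on simple algebras, we also show that the eigenvalues avoid a sector of opening at least of order $1/\log r$ around the negative axis, and that positive stability is guaranteed exactly when $r\le2$.

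## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathfrak J$, and let $f:\mathfrak J\to\mathfrak J$ be continuous. The complementarity problem $\mathrm{NCP}_K(f)$ asks for an $x$ with
$$x\in K,\qquad f(x)\in K,\qquad \langle x,f(x)\rangle=0 .$$
A linear transformation $L$ has the **GUS**-property if this problem has exactly one solution for $f=L+q$, whatever the vector $q$.

To treat such problems without monotonicity, Chua and Yi [4] introduced **uniform nonsingularity**. For linear transformations they placed it between the **Cartesian P**-property of Chen and Qi [2] and the **P**-property of Gowda, Sznajder and Tao [8]. Chua, Lin and Yi [3] proved that, for continuously differentiable $f$, it gives unique solvability and the convergence of two smoothing methods. They also showed that it reduces to **strong monotonicity** for Löwner's operators and Lyapunov transformations. Sznajder, Gowda and Tao [12] later showed that it passes to principal subtransformations and does not follow from the **GUS**-property. (They also assert an invariance under cone automorphisms, which we discuss in Example 5.4.)

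These results compare the property with other qualitative properties. They do not say how much nonmonotonicity it allows, and to our knowledge this has not been asked. Monotonicity means that the angle between $x-y$ and $f(x)-f(y)$ is at most $\pi/2$. For **P**-matrices this angle can be arbitrarily close to $\pi$, already in order two. The same holds for the **GUS**-property on the three-dimensional Lorentz cone (Example 5.3).

We show that **uniform nonsingularity** behaves differently when $K$ is irreducible. If $\mathfrak J$ is simple of rank $r$ and $f$ is continuous and **uniformly nonsingular**, then
$$\langle x-y,f(x)-f(y)\rangle>-\sqrt{1-\tfrac1r}\;\|x-y\|\,\|f(x)-f(y)\|\qquad(x\ne y). \tag{1}$$
The constant is optimal in every simple algebra of rank $r\geq 2$ (Theorem 5.1 and Example 5.1). On a Lorentz cone of any dimension at least three, the sharp bound on the angle is thus $3\pi/4$.

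We also locate the eigenvalues in the linear case. By Kellogg's theorem [10] (see also [11]), the eigenvalues of **P**-matrices of order $n\ge 2$ fill the sector $|\arg\lambda|<\pi-\pi/n$. On a simple algebra, we show that the gap between $|\arg\lambda|$ and $\pi$ is at least of order $1/\log r$ (Theorem 5.2). All eigenvalues are forced into the open right half-plane exactly when $r\le2$ (Theorem 5.3).

The main tool is Theorem 4.1. For real symmetric $r\times r$ matrices, it says that two matrices at an angle of at most $\arcsin(1/\sqrt r)$ have, in some orthonormal basis, no pair of corresponding entries of opposite signs. The nearest results we know are Horn's theorem on attainable diagonals [9] and the simultaneous zeroing of diagonal entries by Damm and Faßbender [5]. Those concern the diagonal only, whereas we must control every entry.

Section 2 collects the facts on Jordan algebras that we use. Section 3 restates **uniform nonsingularity** through a relation between two elements, which we call concordance. Section 4 proves two sufficient conditions for concordance, Section 5 applies them, and Section 6 concludes.

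## 2. Euclidean Jordan algebras

Our reference is [6]. Throughout, $\mathfrak J$ is a Euclidean Jordan algebra with unit $e$, rank $r$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Primitive idempotents thus have unit norm. The quadratic representation of $x$ is $P_x$, and we put
$$\|x\wedge y\|:=\big(\|x\|^2\|y\|^2-\langle x,y\rangle^2\big)^{1/2}.$$
A *projection* is an element $p$, possibly zero, with $p\circ p=p$. We write $\mathfrak J(p,1)=\{x:p\circ x=x\}$.

A *frame* is an ordered Jordan frame $(c_1,\dots,c_r)$. The Peirce decomposition of $x$ in a frame is written
$$x=\sum_{i\le j}x_{ij},\qquad x_{ii}=x_ic_i,\qquad x_i=\langle x,c_i\rangle,$$
with $x_{ji}:=x_{ij}$. The frame is a *spectral frame* of $x$ if $x=\sum x_ic_i$. It is a *decreasing* spectral frame if also $x_1\ge\dots\ge x_r$.

Let $\sigma_k(x)$ be the sum of the $k$ largest eigenvalues of $x$. We write $x\prec_w y$ if $\sigma_k(x)\le\sigma_k(y)$ for $1\le k\le r$. The positive and negative parts of $x$ are $x^+,x^-\in K$, and
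$$|x|:=x^++x^-,\qquad \|x\|_{(k)}:=\sigma_k(|x|),\qquad \|x\|_*:=\operatorname{tr}|x| .$$

**Theorem 2.1.** *The following statements hold.*

(a) *For a nonzero projection $p$, the space $\mathfrak J(p,1)$ is a subalgebra with unit $p$ and rank $\operatorname{tr}p$, and it is simple if $\mathfrak J$ is. The orthogonal projector onto it is $P_p$, and $P_pK\subseteq K$.*

(b) *If $x$ is invertible, then $P_xK=K$. The extreme rays of $K$ are those spanned by primitive idempotents.*

(c) *The set of frames is compact. It is connected if $\mathfrak J$ is simple.*

(d) *Each $\|\cdot\|_{(k)}$ is a norm.*

*Proof.* For (a)–(c) see Chapters III and IV of [6], in particular Corollary IV.2.7. The ordering does not affect connectedness, since $c_i$ and $c_j$ can be exchanged along a path of frames of $\mathfrak J(c_i+c_j,1)$. Part (d) holds because a symmetric convex function of the eigenvalues is convex on $\mathfrak J$ [1]. □

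**Lemma 2.1.** *Let $p$ be a projection and let $x\in\mathfrak J$.*

(a) *In any frame, $0\le p_i\le1$ and $p_i(1-p_i)=\frac12\sum_{j\ne i}\|p_{ij}\|^2$.*

(b) *(Ky Fan's principle.) The maximum of $\langle q,x\rangle$ over projections $q$ of trace $k$ is $\sigma_k(x)$. The maximum over all projections is $\operatorname{tr}x^+$.*

(c) *If $p\neq0$ and $c$ is a primitive idempotent, then $\langle p-d,c\rangle=0$ for some primitive idempotent $d\in\mathfrak J(p,1)$.*

(d) *If $\mathfrak J$ is simple, then the decreasing spectral frames of $x$ form a connected set.*

*Proof.* (a) Both $p$ and $e-p$ lie in $K$, and
$$p_i=\langle p\circ p,c_i\rangle=\langle p,c_i\circ p\rangle=p_i^2+\tfrac12\sum_{j\ne i}\|p_{ij}\|^2 .$$

(b) In a spectral frame of $x$ we have $\langle q,x\rangle=\sum q_ix_i$, where $q_i\in[0,1]$ and $\sum q_i=\operatorname{tr}q$. The stated values are attained by sums of frame elements.

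(c) By Theorem 2.1(b), $P_{p+\varepsilon(e-p)}c$ is a positive multiple of a primitive idempotent for $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $P_pc=\gamma d$ with $\gamma\ge0$ and $d\in\mathfrak J(p,1)$ primitive. Then $\langle p-d,c\rangle=\gamma\langle p-d,d\rangle=0$.

(d) This set is the product of the sets of frames of the simple algebras $\mathfrak J(q,1)$, where $q$ runs over the spectral idempotents of the distinct eigenvalues of $x$. □

## 3. Uniform nonsingularity and concordance

A *Peirce multiplier* is a linear map $D:x\mapsto\sum_{i\le j}d_{ij}x_{ij}$, formed from any frame and any numbers $d_{ij}\ge0$. The following is Definition 3.1 of [3].

**Definition 3.1.** A transformation $f:\mathfrak J\to\mathfrak J$ is **uniformly nonsingular**, with *modulus* $\alpha>0$, if
$$\|f(x)-f(y)+D(x-y)\|\ge\alpha\|x-y\|$$
for all $x,y\in\mathfrak J$ and all Peirce multipliers $D$.

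**Definition 3.2.** Two vectors are *aligned* if one is a nonnegative multiple of the other. Elements $u,v\in\mathfrak J$ are *concordant* if there is a frame in which $u_{ij}$ and $v_{ij}$ are aligned for all $i\le j$. They are *concordant on* a nonzero projection $p$ if $P_pu$ and $P_pv$ are concordant in $\mathfrak J(p,1)$.

Concordance is symmetric. It is preserved when $u$ and $v$ are multiplied by two scalars of the same sign. By compactness of the set of frames, it is also preserved under limits.

**Proposition 3.1.**

(a) *Let $f$ be continuous and **uniformly nonsingular** with modulus $\alpha$. If $z$ is concordant with $x-y$, then*
$$\|f(x)-f(y)+z\|\ge\alpha\|x-y\|.$$
*In particular, $x-y$ and $f(y)-f(x)$ are not concordant when $x\ne y$.*

(b) *A linear transformation $L$ is **uniformly nonsingular** if and only if no $u\ne0$ is concordant with $-Lu$.*

*Proof.* (a) Put $u=x-y$ and take a frame as in Definition 3.2. Let $h$ be the sum of those $z_{ij}$ for which $u_{ij}=0$. For $\varepsilon>0$, each $z_{ij}$ is a nonnegative multiple of $(u+\varepsilon h)_{ij}$. Thus $z=D(u+\varepsilon h)$ for a Peirce multiplier $D$, and
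$$\|f(x+\varepsilon h)-f(y)+z\|\ge\alpha\|u+\varepsilon h\|.$$
Now let $\varepsilon\downarrow0$.

(b) Necessity follows from (a). If $L$ is not **uniformly nonsingular**, there are unit vectors $u^k\to u$ and Peirce multipliers $D_k$ with $D_ku^k\to-Lu$. Each $u^k$ is concordant with $D_ku^k$, so $u$ is concordant with $-Lu$. □

We shall build frames from frames of subalgebras by the next lemma.

**Lemma 3.1.** *Let $e_1,\dots,e_m$ be orthogonal nonzero projections with sum $e$. Suppose that $au-bv\in\bigoplus_k\mathfrak J(e_k,1)$ for some $a,b\ge0$, not both zero. If $u,v$ are concordant on each $e_k$, then they are concordant.*

*Proof.* Concatenate the frames given for the subalgebras. If $c_i$ and $c_j$ lie in the same subalgebra, then $u_{ij}$ and $v_{ij}$ are aligned by the choice of its frame. Otherwise $au_{ij}=bv_{ij}$. □

## 4. Sufficient conditions for concordance

Throughout this section, $\mathfrak J$ is simple.

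**4.1. Weak majorization.** The first lemma reduces the problem to a subalgebra on which $u$ lies in the cone, without changing the trace of $u$.

**Lemma 4.1.** *Suppose that $v-su\prec_w v$ for some $s>0$. Then there is a nonzero projection $p$ such that*

(i) *$P_pu\in K$ and $\langle p,u\rangle=\operatorname{tr}u$;*

(ii) *if $u,v$ are concordant on $p$, then they are concordant.*

*Proof.* We use induction on $r$. The hypothesis gives $\operatorname{tr}u\ge0$. If $u\in K$, which is the case when $r=1$, take $p=e$. Assume now that $u\notin K$.

By Lemma 2.1(b), the functions $\varphi_k(t):=\sigma_k(v-tu)$ are convex. Since $\varphi_k(s)\le\varphi_k(0)$, each attains its minimum over $[0,s]$ at a positive point, and is nonincreasing up to that point. Since $u\notin K$, we have $\varphi_1(t)\to\infty$ as $t\to\infty$. Hence there is a largest $t^*\in(0,\infty)$ such that all $\varphi_k$ are nonincreasing on $[0,t^*]$.

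For a frame $F=(c_1,\dots,c_r)$, put
$$S_k(F):=\langle c_1+\dots+c_k,u\rangle,\qquad \mu(F):=\min_{1\le k<r}S_k(F).$$
Note that $S_r(F)=\operatorname{tr}u\ge0$. If $F$ is a decreasing spectral frame of $v-tu$, then Lemma 2.1(b) gives
$$\varphi_k(t')\ge\varphi_k(t)-(t'-t)S_k(F)\qquad\text{for all }t'. \tag{2}$$
If $0<t<t^*$, then (2) with $t'=t^*$ shows that $\mu(F)\ge0$. If $t>t^*$, then $\mu(F)<0$. Otherwise (2) would show that $t$ minimizes every $\varphi_k$ over $[0,t]$, contrary to the choice of $t^*$.

Letting $t$ tend to $t^*$ from each side and using compactness, we obtain two decreasing spectral frames of $v-t^*u$, one with $\mu\ge0$ and one with $\mu\le0$. By Lemma 2.1(d), there is one with $\mu=0$. For this frame, $S_j\ge0$ for all $j$, and $S_k=0$ for some $k<r$.

Put $q=c_1+\dots+c_k$. In the algebra $\mathfrak J(q,1)$ we have, for $j\le k$,
$$\sigma_j\big(P_q(v-t^*u)\big)=\langle c_1+\dots+c_j,v\rangle-t^*S_j\le\sigma_j(P_qv).$$
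The same argument applies in $\mathfrak J(e-q,1)$, since $\langle c_{k+1}+\dots+c_j,u\rangle=S_j\ge0$ for $j>k$. So the induction hypothesis applies in both algebras.

In the first algebra it gives a projection $p'$ for which $P_{p'}u$ lies in $K$ and has trace $S_k=0$. Thus $P_{p'}u=0$, so $u,v$ are concordant on $p'$, and hence on $q$.

In the second algebra it gives a projection $p$ with $P_pu\in K$ and $\langle p,u\rangle=\langle e-q,u\rangle=\operatorname{tr}u$, such that concordance on $p$ implies concordance on $e-q$. Since $t^*u-v\in\mathfrak J(q,1)\oplus\mathfrak J(e-q,1)$, Lemma 3.1 gives (ii). □

**Lemma 4.2.** *If $u\in K$ and $u-v\prec_w u$, then $u$ and $v$ are concordant.*

*Proof.* Apply Lemma 4.1 with $u$ and $v$ exchanged. For the resulting $p$, both $P_pu$ and $P_pv$ lie in $K$. Any spectral frame of $P_pu$ in $\mathfrak J(p,1)$ shows that they are concordant. □

**4.2. One favourable index.** In a spectral frame of $u$, alignment fails only at the indices with $u_iv_i<0$. We next show that a single large eigenvalue of $u$ can repair several such indices.

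**Lemma 4.3.** *Let $(c_1,\dots,c_r)$ be a spectral frame of $u$ with $u_1>0$ and $u_iv_i\le0$ for all $i\ge2$. Put $w=u-v$. Then $u$ and $v$ are concordant if either*

(a) *$\|w\|_*\le u_1$, or*

(b) *$w_1=0$ and $(r-1)\|w\|^2\le u_1^2$.*

*Proof.* We first show that each hypothesis implies
$$|\langle p-q,w\rangle|\le u_1 \tag{3}$$
for every projection $p$ and every sum $q$ of a subset of $\{c_1,\dots,c_r\}$.

Under (a), this follows from $e\pm(p-q)\in K$. Under (b), put $\delta_i=|p_i-q_i|\in[0,1]$. Since $q_i\in\{0,1\}$ and $\|p\|^2=\sum p_i$, we have
$$\|p-q\|^2=\sum_i\delta_i,\qquad \delta_i(1-\delta_i)=p_i(1-p_i).$$
By Lemma 2.1(a),
$$\delta_1(1-\delta_1)=\tfrac12\sum_{j\ge2}\|p_{1j}\|^2\le\sum_{j\ge2}\delta_j(1-\delta_j)\le\sum_{j\ge2}(1-\delta_j).$$
Hence $h:=p-q-(p_1-q_1)c_1$ satisfies
$$\|h\|^2=\delta_1(1-\delta_1)+\sum_{j\ge2}\delta_j\le r-1 .$$
As $w_1=0$, we have $\langle p-q,w\rangle=\langle h,w\rangle$, and (3) follows.

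We draw two consequences from (3). First, let $q$ be the sum of $c_1$ and the $c_i$ with $i\ge2$ and $v_i<0$. For these $i$ we have $u_i\ge0$, so $v_i\ge-w_i$. Choosing $p$ with $\sigma_k(-w)=-\langle p,w\rangle$, we get
$$\sigma_k(v)\ge v_1+\dots+v_k\ge u_1-\langle q,w\rangle\ge-\langle p,w\rangle=\sigma_k(v-u).$$
Thus $v-u\prec_w v$.

Second, let $q$ be the sum of the $c_i$ with $u_i<0$. For these $i$ we have $v_i\ge0$, so $\operatorname{tr}u^-\le-\langle q,w\rangle$. Choosing $p$ with $\langle p,w\rangle=\operatorname{tr}w^+$, we get
$$\operatorname{tr}u^-+\operatorname{tr}w^+\le u_1. \tag{4}$$

Now let $p$ be the projection given by Lemma 4.1 with $s=1$. By Lemma 2.1(c), there is a primitive $d\in\mathfrak J(p,1)$ with $\langle p-d,c_1\rangle=0$. Since $p-d$ is a projection,
$$\langle p-d,u\rangle=\sum_{i\ge2}u_i\langle p-d,c_i\rangle\le\operatorname{tr}u^+-u_1 .$$
Together with $\langle p,u\rangle=\operatorname{tr}u$ and (4), this gives
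$$\langle d,u\rangle\ge u_1-\operatorname{tr}u^-\ge\operatorname{tr}w^+ .$$
As $P_pu\in K$, it follows that in $\mathfrak J(p,1)$, for every $k$,
$$\sigma_k(P_pw)\le\operatorname{tr}w^+\le\sigma_1(P_pu)\le\sigma_k(P_pu).$$
By Lemma 4.2, $u$ and $v$ are concordant on $p$. They are therefore concordant. □

**4.3. The general case.** We now distribute the unfavourable indices among the favourable ones, so that Lemma 4.3 applies to each group.

**Theorem 4.1.** *Let $\mathfrak J$ be simple of rank $r$. If $\langle u,v\rangle\ge\sqrt{1-1/r}\,\|u\|\,\|v\|$, or equivalently*
$$\langle u,v\rangle\ge\sqrt{r-1}\,\|u\wedge v\|, \tag{5}$$
*then $u$ and $v$ are concordant.*

*Proof.* If $u,v$ are linearly dependent, then (5) says that they are aligned. So assume $\|u\wedge v\|>0$. Then $r\ge2$ and $\langle u,v\rangle>0$.

Fix a spectral frame of $u$. Let $G=\{j:u_jv_j>0\}$, and let $B$ be the set of the remaining indices. Then
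$$0<\langle u,v\rangle\le\sum_{j\in G}u_jv_j ,$$
so $G$ is nonempty. Define
$$u'=u-\sum_{j\in G}u_jc_j,\qquad v'=v-\sum_{j\in G}v_jc_j,\qquad z^j=\frac{u'}{u_j}-\frac{v'}{v_j}\quad(j\in G).$$
We claim that $B$ can be partitioned into possibly empty sets $B_j$, $j\in G$, with
$$|B_j|\,\|z^j\|^2\le1. \tag{6}$$

This is clear if some $z^j$ vanishes. Otherwise put $\kappa_j=\|z^j\|^{-2}$. Extend $\{c_j:j\in G\}$ to an orthonormal basis of $\mathfrak J$. Lagrange's identity writes $\|u\wedge v\|^2$ as the sum of the squared $2\times2$ minors of the coordinates of $u$ and $v$. Keeping the minors that involve exactly one $c_j$ with $j\in G$, we obtain
$$\|u\wedge v\|^2\ge\sum_{j\in G}\|v_ju'-u_jv'\|^2=\sum_{j\in G}\frac{(u_jv_j)^2}{\kappa_j}\ge\frac{\langle u,v\rangle^2}{\sum_{j\in G}\kappa_j},$$
where the last step uses the Cauchy–Schwarz inequality. By (5), $\sum\kappa_j\ge r-1$. Therefore
$$\sum_{j\in G}\lfloor\kappa_j\rfloor>r-1-|G|=|B|-1 .$$
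The left side is an integer, so it is at least $|B|$. This proves the claim.

Put $e_j=c_j+\sum_{i\in B_j}c_i$. In the simple algebra $\mathfrak J(e_j,1)$, of rank $|B_j|+1$, consider the elements $P_{e_j}u/u_j$ and $P_{e_j}v/v_j$. Both have coefficient $1$ at $c_j$. At each $c_i$ with $i\in B_j$, their coefficients have nonpositive product. Their difference is $P_{e_j}z^j$, whose norm is at most $\|z^j\|$.

By (6) and Lemma 4.3(b), these two elements are concordant. Since $u_jv_j>0$, the elements $u,v$ are concordant on $e_j$. Lemma 3.1 with $(a,b)=(1,0)$ completes the proof. □

The second condition uses all the Ky Fan norms, and its constant does not depend on the rank.

**Theorem 4.2.** *Let $\mathfrak J$ be simple of rank $r$. If $3\|u-v\|_{(k)}\le\|u\|_{(k)}$ for $1\le k\le r$, then $u$ and $v$ are concordant.*

*Proof.* Fix a spectral frame of $u$. Put $w=u-v$, and give the index $i$ the weight $\omega_i=\langle c_i,|w|\rangle$. By Lemma 2.1(b), any $k$ weights sum to at most $\|w\|_{(k)}$. Let $B=\{i:u_iv_i<0\}$, and let $G$ be its complement. For $i\in B$ we have $0<|u_i|\le|w_i|\le\omega_i$.

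We use the greedy rule familiar from bin packing. Start with empty sets $B_j$, $j\in G$, and take the indices of $B$ in order of decreasing weight. Put each into any $B_j$ for which, after the insertion,
$$\omega_j+\sum_{i\in B_j}\omega_i\le|u_j|. \tag{7}$$

Suppose that the $k$th index is the first that cannot be placed, and let $t>0$ be its weight. Let $\ell_j$ be the current total weight of $B_j$, with $\ell_j=0$ for $j\in B$. Then $|u_j|<\omega_j+\ell_j+t$ for every $j$. Summing over the $k$ indices with the largest $|u_j|$ gives
$$\|u\|_{(k)}<\|w\|_{(k)}+\sum_j\ell_j+kt .$$
Each of the last two terms is at most the total weight of the first $k$ indices of $B$. Hence $\|u\|_{(k)}<3\|w\|_{(k)}$, a contradiction.

So every index of $B$ is placed. Put $e_j=c_j+\sum_{i\in B_j}c_i$. If $B_j$ is empty, then $u,v$ are concordant on $e_j$ because $u_jv_j\ge0$. Otherwise (7) gives $u_j\neq0$ and
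$$\|P_{e_j}w\|_*\le\operatorname{tr}P_{e_j}w^++\operatorname{tr}P_{e_j}w^-=\langle e_j,|w|\rangle\le|u_j| .$$
After changing the signs of both $u$ and $v$ if $u_j<0$, Lemma 4.3(a) gives concordance on $e_j$. We conclude by Lemma 3.1. □

## 5. Applications to uniformly nonsingular transformations

**5.1. The angle bound.**

**Theorem 5.1.** *Let $f:\mathfrak J\to\mathfrak J$ be continuous and **uniformly nonsingular** with modulus $\alpha$. For $x\ne y$, put $u=x-y$ and $v=f(x)-f(y)$.*

(a) *If $\mathfrak J$ is simple of rank $r$, then*
$$\langle u,v\rangle+\sqrt{r-1}\,\|u\wedge v\|\ge\alpha\|u\|^2. \tag{8}$$
*Consequently, the angle between $u$ and $v$ is less than $\pi-\arcsin(1/\sqrt r)$, which is (1), and*
$$\|u+tv\|>\|u\|/\sqrt r\qquad\text{for all }t>0. \tag{9}$$

(b) *In general, let $\mathfrak J$ be the direct sum of simple ideals of ranks $r_\nu$. Then for some $\nu$, the components of $u$ and $v$ in the $\nu$th ideal satisfy*
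$$\langle u^{(\nu)},v^{(\nu)}\rangle>-\sqrt{1-1/r_\nu}\,\|u^{(\nu)}\|\,\|v^{(\nu)}\| .$$

*Proof.* If (b) fails, then by Theorem 4.1 each $u^{(\nu)}$ is concordant with $-v^{(\nu)}$. By Lemma 3.1, $u$ is concordant with $-v$, contrary to Proposition 3.1(a).

For (a), write the left side of (8) as $s\|u\|^2$. By (b), $s>0$. The element $z=su-v$ satisfies $\langle u,z\rangle=\sqrt{r-1}\,\|u\wedge z\|$, so it is concordant with $u$. Proposition 3.1(a) gives
$$s\|u\|=\|v+z\|\ge\alpha\|u\|,$$
which is (8).

If $\vartheta$ is the angle between $u$ and $v$, then the left side of (8) equals
$$\sqrt r\,\|u\|\,\|v\|\sin\big(\vartheta+\arcsin(1/\sqrt r)\big).$$
This gives the bound on $\vartheta$. Finally, $\|u+tv\|>\|u\|$ if $\vartheta\le\pi/2$, and otherwise $\|u+tv\|\ge\|u\|\sin\vartheta>\|u\|/\sqrt r$. □

*Remark 5.1.* When every $r_\nu$ is $1$ and $f$ is linear, part (b) is the Fiedler–Pták characterization of **P**-matrices [7]. The **Cartesian P**-property is the same statement with zero on the right side.

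The constants in Theorems 4.1 and 5.1 cannot be improved.

**Example 5.1.** Let $\mathfrak J$ be simple of rank $r\ge2$, let $c$ be a primitive idempotent, and put
$$L_tx=x+t\,(\operatorname{tr}x)\,c\qquad(t>0).$$
Suppose that $u$ and $-L_tu$ are aligned componentwise in some frame. If $\operatorname{tr}u>0$, then some $u_i$ is positive, and so is $(L_tu)_i=u_i+t(\operatorname{tr}u)\langle c,c_i\rangle$. This is impossible, and $\operatorname{tr}u<0$ is excluded in the same way. Hence $L_tu=u$, which forces $u=0$. By Proposition 3.1(b), $L_t$ is **uniformly nonsingular**.

For $u^t=c-\frac{1+t^{-1/2}}{r}\,e$ we have $L_tu^t=u^t-\sqrt t\,c$. As $t\to\infty$,
$$\frac{\langle u^t,L_tu^t\rangle}{\|u^t\|\,\|L_tu^t\|}\to-\frac{\langle c-e/r,\,c\rangle}{\|c-e/r\|}=-\sqrt{1-\frac1r}.$$
Thus the constants in (1) and (9) are optimal. Since $u^t$ and $-L_tu^t$ are not concordant, so is the constant in Theorem 4.1.

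Simplicity is also necessary for any bound on the angle.

**Example 5.2.** Let $c,c'$ be primitive idempotents in different simple ideals, and put $Lx=x+t\langle c',x\rangle c$. If $u$ is concordant with $-Lu$, then its component in the ideal of $c'$ vanishes. Then $Lu=u$, and so $u=0$. Hence $L$ is **uniformly nonsingular**. For $u=t^{-1/2}c'-c$, the angle between $u$ and $Lu$ tends to $\pi$ as $t\to\infty$.

**5.2. Eigenvalues.**

**Theorem 5.2.** *Let $\mathfrak J$ be simple of rank $r$, and put $m=1+\lfloor\log_2r\rfloor$. Every eigenvalue $\lambda$ of a linear **uniformly nonsingular** transformation $L$ on $\mathfrak J$ is nonzero and satisfies*
$$|\arg\lambda|<\pi-\max\Big\{\arcsin\frac1{\sqrt r},\ \arctan\frac1{6m}\Big\}.$$

*Proof.* Real eigenvalues are positive by Proposition 3.1(b). We may therefore assume that $r\ge 2$ and, after conjugation, that $\lambda=-|\lambda|\exp(\mathrm i\varepsilon)$ with $0<\varepsilon<\pi/2$.

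By (9), $\|(I+tL)^{-1}\|<\sqrt r$, so $|1+t\lambda|>1/\sqrt r$ for all $t>0$. Taking $t=\cos\varepsilon/|\lambda|$ gives $\sin\varepsilon>1/\sqrt r$.

Suppose now that $\tan\varepsilon\le1/(6m)$. Let $\xi$ be a complex eigenvector for $\lambda$, and put $x(\theta)=\operatorname{Re}(\exp(\mathrm i\theta)\xi)$. This is never zero, as $\lambda$ is not real, and
$$-Lx(\theta)=|\lambda|\cos\varepsilon\,\big(x(\theta)+\tan\varepsilon\;x(\theta+\tfrac\pi2)\big). \tag{10}$$

For $0\le j<m$, let $M_j$ be the maximum over $\theta$ of $\|x(\theta)\|_{(2^j)}$, attained at $\theta_j$. Take a linear functional that is bounded in absolute value by this norm and equals $M_j$ at $x(\theta_j)$. Its value at $x(\theta)$ is a sinusoid with a maximum at $\theta_j$, so it equals $M_j\cos(\theta-\theta_j)$. Hence
$$\|x(\theta)\|_{(2^j)}\ge M_j|\cos(\theta-\theta_j)| .$$

Choose $\theta$ at distance at least $\pi/(2m)$, modulo $\pi$, from each of the $m$ points $\theta_j+\pi/2$. Then $|\cos(\theta-\theta_j)|\ge\sin\frac\pi{2m}\ge\frac1m$ for all $j$. Given $k\le r$, take $j$ with $2^j\le k<2^{j+1}$. We obtain
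$$\|x(\theta+\tfrac\pi2)\|_{(k)}\le2M_j\le2m\,\|x(\theta)\|_{(k)} .$$
By Theorem 4.2 and (10), $x(\theta)$ is concordant with $-Lx(\theta)$. This contradicts Proposition 3.1(b). □

A linear transformation is *positive stable* if all its eigenvalues have positive real parts.

**Theorem 5.3.** *Let $\mathfrak J$ be simple of rank $r$. Every linear **uniformly nonsingular** transformation on $\mathfrak J$ is positive stable if and only if $r\le2$.*

*Proof.* The case $r=1$ is clear.

Let $r=2$. We claim that a traceless $z\neq0$ is concordant with every $y$ such that $\langle z,y\rangle\ge0$. The traceless subspace has dimension at least two, so it contains a plane through $z$ and the traceless part of $y$. In this plane choose $h\perp z$ with $\|h\|^2=2$. Then $h$ has eigenvalues $\pm1$. The elements $(e\pm h)/2$ form a frame whose off-diagonal Peirce space is $\{e,h\}^\perp$. In this frame,
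$$z=z_{12},\qquad y_{12}=\frac{\langle z,y\rangle}{\|z\|^2}\,z,$$
which proves the claim.

Let $L$ be **uniformly nonsingular**, and hence invertible. Apply Proposition 3.1(b) with $u=z$ and with $u=L^{-1}z$. By the claim,
$$\langle z,Lz\rangle>0\quad\text{and}\quad\langle z,L^{-1}z\rangle>0\qquad\text{for all traceless }z\ne0 .$$
A nonreal eigenvalue $\lambda$ has a real invariant plane on which $L+|\lambda|^2L^{-1}=2(\operatorname{Re}\lambda)I$. This plane contains a traceless $z\neq0$, so $\operatorname{Re}\lambda>0$. Real eigenvalues are positive by Proposition 3.1(b).

Now let $r\ge3$ and $N=\dim\mathfrak J$. Call a two-dimensional subspace *special* if it has an orthonormal basis $a,b$ such that, in some frame, $a_{ij}=0$ or $b_{ij}=0$ for each $i\le j$.

The frames form a semialgebraic set of dimension at most $N-r$, since a frame and numbers $\lambda_1>\dots>\lambda_r$ are determined by $\sum\lambda_ic_i$. For a fixed frame, the admissible pairs $(a,b)$ form a finite union of sets of dimension $N-2$. So the special planes form a semialgebraic set of dimension at most $2N-r-2$. This is less than $2N-4$, the dimension of the Grassmannian of planes. Hence some plane $V$ is not special.

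Let $L$ be a rotation by $\pi/2$ on $V$ and the identity on $V^\perp$. Suppose that a unit vector $u$ is concordant with $-Lu$. In the corresponding frame,
$$\operatorname{dist}(u,V)^2=\langle u,Lu\rangle=-\sum_{i\le j}\|u_{ij}\|\,\|(Lu)_{ij}\| .$$
Both sides must vanish. Then $u,Lu$ is a basis showing that $V$ is special, a contradiction.

Thus $L$ is **uniformly nonsingular**, with some modulus $\alpha$. For $0<\varepsilon<\alpha$, the transformation $L-\varepsilon I$ has modulus $\alpha-\varepsilon$, and $-\varepsilon\pm\mathrm i$ are among its eigenvalues. □

**5.3. The GUS-property and cone automorphisms.** It is known from [12] that the **GUS**-property does not imply **uniform nonsingularity**. The next example shows that it does not imply any bound of the above kinds either.

**Example 5.3.** Let $K=\{(x_0,\bar x)\in\mathbb R\times\mathbb C:x_0\ge|\bar x|\}$. Put $L(x_0,\bar x)=(x_0,\zeta\bar x)$, where $\zeta=-1+\mathrm i\omega$ and $\omega>0$. With $y=Lx+q$, the solutions of the complementarity problem are of three kinds.

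- We have $x=0$. This is a solution exactly when $q_0\ge|\bar q|$.
- We have $y=0$. This gives a solution exactly when $q_0\le-|\bar q|/|\zeta|$.
- We have $x_0=|\bar x|>0$ and $y=s(x_0,-\bar x)$ with $s>0$. This holds exactly when $\bar q\ne0$, $\bar x=-\bar q/(s+\zeta)$, $x_0=|\bar x|$ and
$$\frac{q_0}{|\bar q|}=\frac{s-1}{\sqrt{(s-1)^2+\omega^2}} .$$

The last function of $s$ increases strictly from $-1/|\zeta|$ to $1$ on $(0,\infty)$. The first two kinds overlap only for $q=0$, where they coincide. So $L$ has the **GUS**-property. As $\omega\downarrow0$, both $\arg\zeta$ and the angle between $(0,1)$ and $L(0,1)$ tend to $\pi$.

The abstract of [12] also states that, on simple algebras, **uniform nonsingularity** is invariant under cone automorphisms. We use no result of [12] in our proofs, and we have not compared its conventions with ours. Under Definition 3.1, where every frame is allowed, invariance under $L\mapsto g^*Lg$ fails.

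**Example 5.4.** On real symmetric $2\times2$ matrices, take $L_9$ from Example 5.1 with $c=\operatorname{diag}(1,0)$. Let $g(X)=AXA$ with $A=\operatorname{diag}(1/\sqrt2,1)$. Then $g^*L_9g$ maps $X=\operatorname{diag}(10,-8)$ to $Y=\operatorname{diag}(-11,-8)$. In the basis $(1,\pm1)/\sqrt2$, these matrices are
$$\begin{pmatrix}1&9\\9&1\end{pmatrix}\qquad\text{and}\qquad-\frac12\begin{pmatrix}19&3\\3&19\end{pmatrix}.$$
Hence $Y+DX=0$ for a Peirce multiplier $D$, and $g^*L_9g$ is not **uniformly nonsingular**.

## 6. Conclusion

On an irreducible symmetric cone of rank $r\ge2$, a continuous **uniformly nonsingular** transformation may be nonmonotone, but the supremum of the angles through which such transformations turn an increment is exactly $\pi-\arcsin(1/\sqrt r)$. On a reducible cone the supremum is $\pi$. For linear transformations on irreducible cones, the property guarantees positive stability on the half-line and the Lorentz cones, and on no others. We do not claim that Theorem 5.2 is sharp. In particular, we do not know whether some sector around the negative axis is free of eigenvalues for all ranks at once.

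## References

[1] M. Baes. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra Appl.*, 422:664–700, 2007.

[2] X. Chen and H. Qi. Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Math. Program.*, 106:177–201, 2006.

[3] C. B. Chua, H. Lin, and P. Yi. Uniform nonsingularity and complementarity problems over symmetric cones. Research report, Nanyang Technological University, Singapore, July 2009.

[4] C. B. Chua and P. Yi. A continuation method for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.*, 20:2560–2583, 2010.

[5] T. Damm and H. Faßbender. Simultaneous hollowisation, joint numerical range, and stabilization by noise. arXiv:1910.08813, 2019.

[6] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

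[7] M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.*, 12:382–400, 1962.

[8] M. S. Gowda, R. Sznajder, and J. Tao. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.*, 393:203–232, 2004.

[9] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76:620–630, 1954.

[10] R. B. Kellogg. On complex eigenvalues of M and P matrices. *Numer. Math.*, 19:170–175, 1972.

[11] D. N. Munger and P. Paparella. The converse of the Cowling–Obrechkoff–Thron theorem. arXiv:2303.12852, 2023.

[12] R. Sznajder, M. S. Gowda, and J. Tao. On the uniform nonsingularity property for linear transformations on Euclidean Jordan algebras. *J. Optim. Theory Appl.*, 2012. doi:10.1007/s10957-011-9964-6.
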